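\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,mathtools}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mse}{mse}
\DeclareMathOperator{\mmse}{mmse}
\newcommand{\DKL}[2]{D_\text{KL}\bigl(#1 \Vert #2\bigr)}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of the MMSE Bounds for Joint Distributions
in a Kullback--Leibler Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fau\ss{}, Dytso, and Poor determined the extreme values of the minimum
mean squared error (MMSE) over a Kullback--Leibler ball around a
Gaussian joint distribution. This paper derives their theorem from a
single likelihood ratio. The ratio compares the reference distribution
with one whose posterior is Gaussian and centered at the estimator of
interest. Taking its expectation three times gives the upper bound, the
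lower bound, and the tightness of both. The only inequalities involved
are $\log u \leq u-1$ and the least squares property of the conditional
mean. No auxiliary optimization problem is solved, no exponential
moment is evaluated, and no duality theorem is invoked. The argument
covers singular reference distributions and also shows that the extremal
distributions are unique.
\end{abstract}

\section{Introduction and Problem Formulation}
\label{sec:problem}

The minimum mean squared error (MMSE) is known in closed form for
Gaussian models, but for few others. It is therefore useful to know how
far it can move when a Gaussian model is perturbed. Fau\ss{}, Dytso, and
Poor \cite{FDP2020} answered this question for perturbations of the
joint input-output distribution that are bounded in Kullback--Leibler
(KL) divergence. Their work extends results on additive noise channels
\cite{DFZP2019}; see also \cite{FDP2020b} and, for the lower bound,
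\cite{FDP2023}.

Earlier work relevant to this theorem falls into three groups. The first
concerns minimax estimation. Here, Levy and Nikoukhah \cite{LN2004} had
already found the least favorable distribution, and with it the upper
bound; see \cite[Th.~1]{LN2013} for a restatement and \cite{YZ2021} for
singular covariance matrices. The second is the Lagrangian approach of
\cite{DFZP2019,FDP2020}, which also yields the lower bound. It optimizes
in turn over the distribution, the estimator, and a multiplier. The
third group bounds conditional entropies by means of a Gaussian density
centered at an estimator. This device underlies the estimation
counterpart of Fano's inequality \cite[Sec.~8.6]{CT2006} and the
Gaussian case of the variational bound of Barber and Agakov
\cite{BA2003}.

In this paper, it is shown that the same device, with a suitable
covariance matrix, makes all three optimizations unnecessary. The
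contribution is the resulting proof. Neither the theorem nor the device
is new.

To fix notation, let $X \in \mathbb{R}^K$ and $Y \in \mathbb{R}^M$ have
joint distribution $P$. An estimator is any measurable map
$f \colon \mathbb{R}^M \to \mathbb{R}^K$, and
\begin{align}
  \mse_{X|Y}(f,P) &\coloneqq E_P\bigl[\lVert X-f(Y)\rVert^2\bigr], \\
  \mmse_{X|Y}(P) &\coloneqq \inf_f \, \mse_{X|Y}(f,P).
\end{align}
The task is to minimize and to maximize $\mmse_{X|Y}(P)$ over
\begin{equation}
  \mathcal{P}_\varepsilon(P_0) \coloneqq
  \bigl\{P : \DKL{P}{P_0} \leq \varepsilon\bigr\},
\end{equation}
where $P_0 = \mathcal{N}(\mu_0,\Sigma_0)$ and
\begin{equation}
  \mu_0 = \begin{bmatrix} \mu_{X_0} \\ \mu_{Y_0} \end{bmatrix}, \qquad
  \Sigma_0 = \begin{bmatrix} A_0 & B_0 \\
                             B_0^\text{T} & C_0 \end{bmatrix}.
\end{equation}
As in \cite{FDP2020}, $C_0$ is positive definite, whereas $\Sigma_0$
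may be singular. All logarithms are natural.

Section~\ref{sec:result} contains the theorem and
Section~\ref{sec:proof} its complete proof. The latter is compared with
the original one in Sections~\ref{sec:discussion}
and~\ref{sec:example}. Section~\ref{sec:conclusion} offers closing
remarks.

\section{Main Result}
\label{sec:result}

Under $P_0$, the distribution of $X$ given $Y=y$ is
$\mathcal{N}(f_0(y),\Xi_0)$, where
\begin{align}
  f_0(y) &\coloneqq \mu_{X_0} + B_0C_0^{-1}(y-\mu_{Y_0}), \\
  \Xi_0 &\coloneqq A_0 - B_0C_0^{-1}B_0^\text{T}.
\end{align}
Let $\xi_1 \geq \dots \geq \xi_K \geq 0$ be the eigenvalues of $\Xi_0$.
If $\varepsilon = 0$, the ball contains only $P_0$. If $\Xi_0 = 0$, then
$X = f_0(Y)$ almost surely under every distribution in the ball. In both
cases the MMSE equals $\tr \Xi_0$ throughout the ball. All other cases
are covered by the following theorem.

\begin{theorem}[Fau\ss{}, Dytso, and Poor \cite{FDP2020}]
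\label{th:main}
Let $\varepsilon > 0$ and $\Xi_0 \neq 0$, and put
$\phi(t) \coloneqq \log(1+t) - t/(1+t)$. The equation
\begin{equation}
  \label{eq:root}
  \sum_{k=1}^K \phi(\gamma\xi_k) = 2\varepsilon,
  \qquad \gamma > -1/\xi_1,
\end{equation}
has exactly one positive root $\gamma_+$ and one negative root
$\gamma_-$, and every $P \in \mathcal{P}_\varepsilon(P_0)$ satisfies
\begin{equation}
  \label{eq:bounds}
  \sum_{k=1}^K \frac{\xi_k}{1+\gamma_+\xi_k}
  \leq \mmse_{X|Y}(P) \leq
  \sum_{k=1}^K \frac{\xi_k}{1+\gamma_-\xi_k}.
\end{equation}
For either root $\gamma$, the distribution
$\mathcal{N}(\mu_0,\Sigma_\gamma)$ with
\begin{equation}
  \label{eq:Sigma}
  \Sigma_\gamma \coloneqq \Sigma_0 - \gamma
  \begin{bmatrix} \Xi_0(I_K+\gamma\Xi_0)^{-1}\Xi_0 & 0 \\
                  0 & 0 \end{bmatrix}
\end{equation}
lies in $\mathcal{P}_\varepsilon(P_0)$, has $f_0$ as its MMSE estimator,
and attains the corresponding bound.
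\end{theorem}

\section{Proof of the Main Result}
\label{sec:proof}

The claim about the roots is elementary. One has $\phi(0)=0$,
$\phi'(t) = t/(1+t)^2$, and $\phi(t) \to \infty$ as $t \downarrow -1$
or $t \to \infty$. Hence, the sum in \eqref{eq:root} increases strictly
and continuously from $0$ to $\infty$ as $\gamma$ moves from zero toward
either end of its range.

Let $\gamma$ be one of the roots and set
$\Xi_\gamma \coloneqq \Xi_0(I_K+\gamma\Xi_0)^{-1}$. The corresponding
bound in \eqref{eq:bounds} is $\tr\Xi_\gamma$, and \eqref{eq:root} reads
\begin{equation}
  \label{eq:logdet}
  \log\det(I_K+\gamma\Xi_0) = 2\varepsilon + \gamma\tr\Xi_\gamma.
\end{equation}
The matrices $\Xi_0$ and $\Xi_\gamma$ have the same range $V$ and are
positive definite on it. With inverses taken on $V$, it holds that
$\Xi_\gamma^{-1} = \Xi_0^{-1} + \gamma I$. For $v \in V$, write
$\lVert v\rVert_0^2 \coloneqq v^\text{T}\Xi_0^{-1}v$. (If $\Sigma_0$ is
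nonsingular, then $V = \mathbb{R}^K$ and every mention of $V$ can be
ignored.)

Given an estimator $f$ such that $f-f_0$ takes values in $V$, define the
joint distribution $Q_f$ by
\begin{equation}
  \label{eq:Q}
  Y \sim \mathcal{N}(\mu_{Y_0},C_0), \qquad
  X \,|\, Y \sim \mathcal{N}\bigl(f(Y),\Xi_\gamma\bigr).
\end{equation}
Since $Y$ has the same distribution under $Q_f$ and $P_0$, the
likelihood ratio $q_f \coloneqq \mathrm{d}Q_f/\mathrm{d}P_0$ is the
quotient of the densities of $\mathcal{N}(f(y),\Xi_\gamma)$ and
$\mathcal{N}(f_0(y),\Xi_0)$ on their common support $f_0(y)+V$. The
normalizing constants contribute $\log\det(I_K+\gamma\Xi_0)$ to
$2\log q_f$, so that, by \eqref{eq:logdet},
\begin{multline}
  \label{eq:ratio}
  2\log q_f(x,y) = 2\varepsilon
  + \gamma\bigl(\tr\Xi_\gamma - \lVert x-f(y)\rVert^2\bigr) \\
  + \Bigl\{ \lVert x-f_0(y)\rVert_0^2
          - \lVert x-f(y)\rVert_0^2 \Bigr\}.
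\end{multline}
This formula is used together with Gibbs' inequality, in the following
form.

\begin{lemma}
\label{lm:gibbs}
For every $P \in \mathcal{P}_\varepsilon(P_0)$, the expectation
$E_P[\log q_f]$ exists in $[-\infty,\infty)$ and is at most
$\varepsilon$.
\end{lemma}
\begin{IEEEproof}
Let $p = \mathrm{d}P/\mathrm{d}P_0$. From $\log u \leq u-1$ it follows
that $\log q_f \leq \log p + q_f/p - 1$ almost surely under $P$. Here,
$\log p$ is $P$-integrable with mean $\DKL{P}{P_0} \leq \varepsilon$,
and $E_P[q_f/p] \leq E_{P_0}[q_f] = 1$.
\end{IEEEproof}

Now fix $P \in \mathcal{P}_\varepsilon(P_0)$. The upper bound is treated
first because it supplies the second moments needed afterwards.

\subsection{Proof of the Upper Bound}

Take $\gamma = \gamma_-$ and $f = f_0$. The term in braces in
\eqref{eq:ratio} vanishes, and Lemma~\ref{lm:gibbs} gives
$\gamma_-\bigl(\tr\Xi_{\gamma_-} - \mse_{X|Y}(f_0,P)\bigr) \leq 0$.
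Since $\gamma_- < 0$,
\begin{equation}
  \label{eq:upper}
  \mmse_{X|Y}(P) \leq \mse_{X|Y}(f_0,P) \leq \tr\Xi_{\gamma_-}.
\end{equation}

\subsection{Proof of the Lower Bound}

Take $\gamma = \gamma_+$ and $f = f_P$, where $f_P(Y) = E_P[X|Y]$ is the
MMSE estimator under $P$. This choice is allowed: $X-f_0(Y)$ is square
integrable by \eqref{eq:upper} and lies in $V$ almost surely because
$P \ll P_0$, so its conditional mean $f_P(Y)-f_0(Y)$ has a $V$-valued
version. By the orthogonality principle, the term in braces has
expectation
\begin{equation}
  \label{eq:Delta}
  \Delta \coloneqq
  E_P\bigl[\lVert f_P(Y)-f_0(Y)\rVert_0^2\bigr] \geq 0.
\end{equation}
Hence, Lemma~\ref{lm:gibbs} gives
$\gamma_+\bigl(\tr\Xi_{\gamma_+} - \mmse_{X|Y}(P)\bigr) \leq 0$.
Since $\gamma_+ > 0$,
\begin{equation}
  \mmse_{X|Y}(P) \geq \tr\Xi_{\gamma_+}.
\end{equation}

\subsection{Proof of Tightness}

Take either root and $f = f_0$. By \eqref{eq:Q}, the MMSE estimator
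under $Q_{f_0}$ is $f_0$ and the MMSE is $\tr\Xi_\gamma$. Averaging
\eqref{eq:ratio} under $Q_{f_0}$ therefore gives
$\DKL{Q_{f_0}}{P_0} = \varepsilon$, so $Q_{f_0}$ is feasible.

Under $Q_{f_0}$, as under $P_0$, $X$ is the sum of the affine term
$f_0(Y)$ and independent zero-mean Gaussian noise. Only the noise
covariance differs. Thus $Q_{f_0}$ is Gaussian with mean $\mu_0$, and its
covariance matrix results from adding
\begin{equation}
  \Xi_\gamma - \Xi_0 = -\gamma\,\Xi_0(I_K+\gamma\Xi_0)^{-1}\Xi_0
\end{equation}
to the upper left block of $\Sigma_0$. This is the matrix in
\eqref{eq:Sigma}, and Theorem~\ref{th:main} is established.
\hfill$\blacksquare$

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with the Lagrangian Proof}

The proof in \cite{FDP2020} works with the tilted
distribution\footnote{The comparison refers to the arXiv text
\cite{FDP2020}. The full texts of \cite{FDP2020b,FDP2023} were not
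consulted, and \cite{LN2004} is quoted from \cite{LN2013}.}
\begin{equation}
  \label{eq:tilt}
  \frac{\mathrm{d}P_f}{\mathrm{d}P_0}(x,y)
  = \frac{1}{J(f)}\, e^{-\frac{\gamma}{2}\lVert x-f(y)\rVert^2},
\end{equation}
which optimizes the Lagrange function for a fixed estimator. Its
normalizing constant $J(f)$ depends on $f$ and, for the lower bound, has
to be maximized over all estimators. This is approached through
log-concavity and a G\^ateaux derivative, which lead to the fixed point
equation $f(Y) = E_{P_f}[X|Y]$. The equation is verified for $f_0$ by
Woodbury's identity, and $J(f_0)$ is computed from $\chi^2$ moment
generating functions. Finally, strong duality is invoked and the dual
function is maximized over $\gamma$.

None of these steps occurs in Section~\ref{sec:proof}. The reason is that
$Q_f$ is not the tilted distribution: its normalization is known and
does not depend on $f$. The price is the term in braces in
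\eqref{eq:ratio}, whose mean can have either sign for a general
estimator. However, the lower bound concerns only the conditional mean,
and the conditional mean minimizes all positive semidefinite quadratic
losses at once. The estimator that is optimal for $\lVert\cdot\rVert$ is
thus also optimal for $\lVert\cdot\rVert_0$, and the extra term can be
dropped.

For $f = f_0$, the distributions $Q_f$ and $P_f$ coincide. Accordingly,
the derivation of \eqref{eq:upper} is the standard change of measure
argument, applied to the least favorable distribution of \cite{LN2004}.
The new step is the choice of $Q_{f_P}$, which makes the lower bound
just as direct.

\subsection{Minimax Robustness}

The minimax property of $f_0$ noted in \cite{LN2004,FDP2020} needs no
separate argument. By \eqref{eq:upper}, the error of $f_0$ never exceeds
$\tr\Xi_{\gamma_-}$ on the ball, and no estimator achieves a smaller
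error under the feasible distribution
$\mathcal{N}(\mu_0,\Sigma_{\gamma_-})$.

\subsection{The Gap to the Bounds}

Keeping the discarded terms turns both bounds into one identity, which
resembles Csisz\'ar's Pythagorean identity \cite{Csiszar1975}.

\begin{corollary}
For $P \in \mathcal{P}_\varepsilon(P_0)$ and either root $\gamma$,
\begin{multline}
  \label{eq:gap}
  \gamma\bigl(\mmse_{X|Y}(P) - \tr\Xi_\gamma\bigr)
  = 2\bigl(\varepsilon - \DKL{P}{P_0}\bigr) \\
  + 2\DKL{P}{Q_{f_P}} + \Delta,
\end{multline}
with $\Delta$ as in \eqref{eq:Delta}. In particular,
$\mathcal{N}(\mu_0,\Sigma_\gamma)$ is the only distribution in the ball
that attains the corresponding bound.
\end{corollary}
\begin{IEEEproof}
For $f = f_P$, all terms in \eqref{eq:ratio} are $P$-integrable, and
$E_P[\log q_{f_P}] = \DKL{P}{P_0} - \DKL{P}{Q_{f_P}}$. This gives
\eqref{eq:gap}. If $P$ attains the bound, the three nonnegative terms on
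the right vanish. Then $P = Q_{f_P}$, and $f_P(Y) = f_0(Y)$ almost
surely under this distribution. Hence, $P = Q_{f_0}$.
\end{IEEEproof}

\section{Example}
\label{sec:example}

The two approaches already differ for $K=M=1$ and
$P_0 = \mathcal{N}(0,I_2)$. Let $2\varepsilon = \log 2 - \tfrac12$, so
that $\gamma_+ = 1$. Under $Q_f$, the posterior is
$\mathcal{N}(f(Y),\tfrac12)$, and the proof of the lower bound reduces
to
\begin{align}
  \log 2 - \tfrac12
  &\geq \log 2 + E_P[X^2] - 2\mmse_{X|Y}(P) \notag \\
  &\geq \log 2 - \mmse_{X|Y}(P),
\end{align}
that is, $\mmse_{X|Y}(P) \geq \tfrac12$.

The tilted distribution \eqref{eq:tilt}, in contrast, has posterior
$\mathcal{N}(\tfrac12 f(Y),\tfrac12)$, a reweighted output distribution,
and normalizing constant
\begin{equation}
  J(f) = 2^{-1/2} E_{P_0}\bigl[e^{-f(Y)^2/4}\bigr].
\end{equation}
Along the line of estimators $g_t(y) = t\,\mathbf{1}\{y>0\}$,
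$t \in \mathbb{R}$, one finds $J(g_t) = 2^{-3/2}(1+e^{-t^2/4})$. The
logarithm of this function is bounded and not constant, so it is not
concave. The log-concavity of $J$ asserted in
\cite[Sec.~III-A]{FDP2020} therefore fails on the set of all estimators.
The conclusion drawn there, that $f_0$ maximizes $J$, is correct and can
be recovered by arguing separately for each value of $Y$. The proof in
Section~\ref{sec:proof} uses neither statement.

\section{Conclusions and Outlook}
\label{sec:conclusion}

Both MMSE bounds of \cite{FDP2020}, their tightness, and the minimax
property of the linear estimator have been obtained by averaging the
likelihood ratio \eqref{eq:ratio}. The same computation shows that the
extremal distributions are unique.

The Gaussianity of $Y$ and the affine form of $f_0$ were needed only to
write $Q_{f_0}$ as $\mathcal{N}(\mu_0,\Sigma_\gamma)$. What the bounds
rely on is a Gaussian reference posterior with a fixed covariance
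matrix. A natural next question is whether a comparison distribution
as simple as \eqref{eq:Q} exists in the setting of \cite{DFZP2019},
where the channel is fixed and the optimal estimator changes with the
radius of the ball.

\end{document}
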